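# Efficient simultaneous inference for the mean of repeated functional data with unknown stationary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $n$ subjects contributes $m$ curves, each summarized by $d$ spline coefficients, and that the covariance between visits is stationary but otherwise unknown. We ask how many subjects are needed for a simultaneous confidence band to be as narrow as the generalized least squares band of an oracle who knows this covariance and uses the first $k$ visits. Up to logarithmic factors, the worst-case answer is $d\rho$, where
$$\rho=\min\{m/(m-k+1),\ (m\Lambda)^{1/2}\}$$
and $\Lambda$ bounds the total variance of a coefficient vector in units of its measurement error. The upper bound concerns the spline projection of the mean. It assumes complete records with Gaussian or independent sub-Gaussian scores, and needs no mixing or spectral smoothness. The lower bound applies to every procedure, provided that $\Lambda\ge4d$ and $\rho$ is large compared with $\ln^2(2d)$. Thus, for fixed $d$ and $\Lambda\ge 4d$, full efficiency takes about $\sqrt m$ subjects, while a power of $\ln m$ suffices if the oracle gives up any fixed fraction of the visits. The main tool is a bound on the relative error of a block Toeplitz covariance estimator.

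*Keywords:* B-spline; Confidence band; Functional data; Generalized least squares; Repeated measures; Toeplitz covariance

## 1. Introduction

Many studies record a curve from the same subject again and again. In the neural recordings analyzed by Loewinger et al. [18], for example, each of 500 neurons is observed in 300 trials, with 120 time points per trial. The record of one subject then has far more coordinates than there are subjects, and the dependence within it is unknown.

Simultaneous confidence bands (SCBs) for the mean are well understood when each subject gives one curve; see Cao et al. [7] and Berger et al. [4]. Cao and Wang [6] constructed spline SCBs for repeated curves, and Patilea and Saidi [19] studied optimal estimation with a bounded number of visits. The estimator in [6] weights all visits equally. It is efficient in the sense that it behaves like the average of the error-free curves.

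Cao and Wang also point out that a wrong correlation model can cost efficiency, and they argue for leaving the correlation as unrestricted as possible. All three correlation structures in their simulations are stationary. This suggests a stronger benchmark. If stationarity is all we know about the dependence, can we do as well as someone who knows the covariance and weights the visits optimally?

Existing results do not settle this question. The theory of the best linear unbiased estimator of a stationary mean takes the spectrum as known [1, 12]. Efficient semiparametric procedures for longitudinal data estimate a covariance function by smoothing [9], and other methods rely on a working model [8, 18]. With no structure, weights based on the sample covariance need a number of subjects proportional to the length $dm$ of a record [20].

A Toeplitz covariance can be estimated from far fewer subjects in operator norm [5, 11, 14, 17]. Optimal weighting, however, calls for a small *relative* error in every direction. Converting operator norm bounds to relative ones multiplies the sample size by the squared condition number, which here can be of order $(m\Lambda)^2$. Eldar et al. [11, Section 2.5] list relative error among their open questions.

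In this paper we find the required number of subjects up to logarithmic factors. For complete records with independent sub-Gaussian scores, we construct a band for the spline projection of the mean that matches the oracle using $k$ visits once $n$ exceeds $d\rho$ by a logarithmic factor. Conversely, suppose that $\Lambda\ge4d$ and $\rho\gg\ln^2(2d)$. If $n$ is below $d\rho$ by a logarithmic factor, then every valid band is wider than the oracle's by an unbounded factor under some Gaussian law.

For curves of bounded variance observed at $N$ points with a fixed noise level, $\Lambda$ can be taken of order $N$. There are then three regimes, stated here without logarithms and under the conditions above.

| Visits used by the oracle | Subjects needed |
|---|---|
| all $m$, with $m\le N$ | $dm$, as for an unstructured covariance |
| all $m$, with $m>N$ | $d\sqrt{mN}$ |
| $k$, with $m-k+1\ge\sqrt{m/N}$ | $dm/(m-k+1)$ |

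The obstacle is a nearly periodic process. The two ends of its record can be combined so that the subject's own variation almost cancels. Completing the cancellation requires coefficients spread over the whole record, and each subject says little about them.

Section 2 introduces the model and the oracle. Section 3 gives the band and the lower bound. Section 4 constructs the covariance estimator, Section 5 contains two analytic examples, and Section 6 concludes. Assumptions and proofs are in the Appendix.

## 2. The model and estimates

### 2.1. Modeling repeated functional measurements

Following [6], we observe
$$Y_{ij\ell}=\mu(\ell/N)+\eta_{ij}(\ell/N)+\varepsilon_{ij\ell},\qquad i\le n,\quad j\le m,\quad \ell\le N .$$
Subjects are independent and identically distributed. The centered curves $\eta_{ij}$ have covariance functions $G_{jj'}(s,t)$. The centered error vectors $(\varepsilon_{ij\ell})_{j\le m}$ are independent over $\ell$ and independent of the curves, with covariance matrices $\Gamma(\ell/N)$.

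We assume that $G_{jj'}$ and $\Gamma_{jj'}$ depend only on $j-j'$, and that $\Gamma(s)\succeq\sigma^2I$ for some $\sigma>0$. Here $\succeq$ is the Loewner order.

### 2.2. Spline estimators

Consider a space of splines of fixed order $p$ and dimension $d\le N$, whose elements are determined by their values on the grid. Let $\mathbf B(s)\in\mathbb R^d$ be a basis with $N^{-1}\sum_\ell\mathbf B(\ell/N)\mathbf B(\ell/N)^\top=I_d$. Define
$$C_{ij}=\frac1N\sum_{\ell=1}^N\mathbf B(\ell/N)Y_{ij\ell},\qquad \theta=E\,C_{ij},\qquad \tilde\mu(s)=\mathbf B(s)^\top\theta .$$
The estimator of [6] is $\mathbf B(s)^\top$ times the average of all the $C_{ij}$.

Our bands cover the spline projection $\tilde\mu$, which equals $\mu$ when $\mu$ is a spline. To cover another $\mu$, one widens both our band and the oracle's by a bound on $\|\mu-\tilde\mu\|_\infty$. Under the conditions of [6], this bound is $O(d^{-p})$.

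Let $\Lambda$ be a number such that
$$\operatorname{tr}\operatorname{cov}(C_{11})\le\Lambda\sigma^2/N. \tag{1}$$
One may take $\Lambda=\{N\sup_sG_{11}(s,s)+d\sup_s\Gamma_{11}(s)\}/\sigma^2$.

Fix $k\in\{1,\dots,m\}$. Let $\mathbf C_i$ stack $C_{i1},\dots,C_{ik}$, let $\Sigma_k$ be its covariance matrix, and put $\mathbf X=\mathbf 1_k\otimes I_d$. The best linear unbiased estimator of $\theta$ from the $\mathbf C_i$ is
$$V\mathbf X^\top\Sigma_k^{-1}\frac1n\sum_{i=1}^n\mathbf C_i,\qquad V=(\mathbf X^\top\Sigma_k^{-1}\mathbf X)^{-1},$$
and its covariance matrix is $V/n$.

## 3. Simultaneous confidence bands

Fix $\alpha\in(0,1)$. For a positive definite $V$, write $v_V(s)=\{\mathbf B(s)^\top V\mathbf B(s)\}^{1/2}$. Let $Q(V)$ be the $(1-\alpha)$ quantile of $\sup_s|\mathbf B(s)^\top Z|/v_V(s)$, where $Z\sim\mathcal N(0,V)$. The *oracle band* has half-width $n^{-1/2}Q(V)v_V(s)$. Throughout,
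$$\rho=\min\Big\{\frac m{m-k+1},\ \sqrt{m\Lambda}\Big\},\qquad L=\ln(nm\Lambda).$$

### 3.1. A band that matches the oracle

We compute the estimator $\hat\Sigma_k$ of Section 4 from all $m$ visits of $n_0$ pilot subjects, and let $\bar{\mathbf C}$ be the average of the $\mathbf C_i$ over $n_1$ subjects. In general the two groups are disjoint, with $n_0+n_1=n$ and $1\le n_0\le n/2$. For Gaussian data, both groups may instead be the whole sample. Set
$$\hat V=(\mathbf X^\top\hat\Sigma_k^{-1}\mathbf X)^{-1},\qquad\hat\theta=\hat V\mathbf X^\top\hat\Sigma_k^{-1}\bar{\mathbf C}.$$
For $\delta\in(0,1/2]$, the proposed SCB is
$$\mathbf B(s)^\top\hat\theta\ \pm\ \{n_1(1-\delta)\}^{-1/2}Q(\hat V)\,v_{\hat V}(s),\qquad s\in[0,1]. \tag{2}$$

**Theorem 1.** *Suppose that Assumptions (A1)–(A3) hold (stationarity, the noise and variance bounds, and independent sub-Gaussian scores) and that $n\ge4$. Put $\pi_n=Cd\rho L^7/(n_0\delta^2)$.*

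*(a) The band (2) covers $\tilde\mu$ on all of $[0,1]$ with probability at least $1-\alpha-\pi_n-r_n$. Here $r_n=0$ for Gaussian data, and $r_n=C(\ln^7n/n)^{1/6}$ otherwise.*

*(b) With probability at least $1-\pi_n$, its half-width is at most*
$$\Big(\frac n{n_1}\Big)^{1/2}\frac{1+\delta}{1-\delta}$$
*times that of the oracle band, simultaneously for all $s$.*

*The constant $C$ depends only on $p$ and on the constant in (A3).*

### 3.2. The number of subjects that any procedure needs

The next result applies to arbitrary estimators, which may use all $m$ visits and all the raw observations.

**Theorem 2.** *For each $\gamma\in(0,1)$ there is $c>0$, depending only on $\gamma$, with the following property. Let $s_0\in[0,1]$ and $K\ge1$, and suppose that*
$$\Lambda\ge4d,\qquad\rho\ge K^4/c,\qquad n\le cK^{-6}d\rho .$$
*Then for every estimator $\check\mu(s_0)$ there is a Gaussian law satisfying (A1)–(A3), with $\mu$ a spline, under which*
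$$\Pr\{|\check\mu(s_0)-\mu(s_0)|\le Kn^{-1/2}v_V(s_0)\}\le\gamma .$$

Together the two theorems locate the transition. In the following statement, all of $m,k,d,N,\Lambda$ may vary with $n$.

**Corollary 1.** *Consider the class of laws satisfying (A1)–(A3).*

*(a) If $n/(d\rho L^7)\to\infty$, then $\delta$ and $n_0$ can be chosen so that (2) covers $\tilde\mu$ with probability at least $1-\alpha-o(1)$ and is everywhere at most $1+o_P(1)$ times as wide as the oracle band. Both statements hold uniformly over the class.*

*(b) Suppose that $\Lambda\ge4d$, $\rho/\ln^2(2d)\to\infty$ and $n\ln^3(2d)/(d\rho)\to0$. Take any bands that cover $\tilde\mu$ with probability at least $1-\alpha-o(1)$ uniformly over the class. Then there are $K_n\to\infty$ and Gaussian laws in the class under which, with probability at least $1-\alpha-o(1)$, these bands are at least $K_n$ times as wide as the oracle band at $s_0$.*

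## 4. Estimation of the components in the SCBs

### 4.1. Estimating the covariance matrix

Pair the pilot subjects. Let $W_i\in\mathbb R^{dm}$ be the difference between the full coefficient records in the $i$th pair, divided by $\sqrt2$. The $W_i$ are centered and have covariance $\Sigma_m$. We use one of two estimators, according to which term attains the minimum in $\rho$.

*Window estimator.* If $\rho=m/(m-k+1)$, form the sample second-moment matrix of the $W_i$ and average its $m-k+1$ principal submatrices indexed by $k$ consecutive visits. This device is known in array processing as spatial smoothing [21].

*Scoring estimator.* Otherwise, divide the $W_i$ into $J=1+\lceil\log_2(m\Lambda)\rceil$ equal batches, discarding any remainder. Let $S_1,\dots,S_J$ be their second-moment matrices, and let $\mathcal T$ be the space of symmetric block Toeplitz matrices. Put $\lambda_h=2^{-h}m\Lambda\sigma^2/N$ and $A_0=\lambda_0I$. For $h=1,\dots,J$, compute
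$$T_h=\arg\min_{T\in\mathcal T}\big\|A_{h-1}^{-1/2}(S_h-T)A_{h-1}^{-1/2}\big\|_F,\qquad A_h=T_h+\lambda_hI. \tag{3}$$
Then $\hat\Sigma_k$ is the leading $dk\times dk$ block of $T_J$.

Each step in (3) is the linear least squares step of Anderson's scoring method [3]. The idea of repeatedly halving a ridge comes from spectral sparsification [15]. For either estimator, we return the identity if a batch is empty or a matrix to be inverted is not positive definite.

**Theorem 3.** *Under Assumptions (A1)–(A3), for $n\ge4$ and $\delta\in(0,1/2]$,*
$$\Pr\{(1-\delta)\Sigma_k\preceq\hat\Sigma_k\preceq(1+\delta)\Sigma_k\}\ge1-\frac{Cd\rho L^7}{n_0\delta^2}. \tag{4}$$

The factor $d\rho$ cannot be improved when $\Lambda\ge4d$ and $\rho$ exceeds an absolute constant. To see this, suppose that some estimator attains $\delta=1/2$ with probability $3/4$ from $n-1$ centered Gaussian records. Apply it to $n-1$ orthonormal contrasts between subjects, which are independent of $\bar{\mathbf C}$. With probability $3/4$, the resulting $\hat\theta$ has conditional covariance at most $3V/n$. By Theorem 2 with $K=4$ and $\gamma=1/2$, this forces $n$ to be at least a constant multiple of $d\rho$.

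### 4.2. Computing the quantile

The quantile $Q(\hat V)$ depends only on $\hat V$ and can be evaluated by drawing from $\mathcal N(0,\hat V)$. No principal components have to be selected. The bounds $\sigma$ and $\Lambda$ enter (3) only through the initial ridge and the number of steps.

## 5. Examples

### 5.1. The gain over equal weights

Let $\eta_{ij}(s)=\xi_i\cos(j/m)+\xi_i'\sin(j/m)$ with independent standard normal scores. Let the errors be independent $\mathcal N(0,\sigma^2)$, and take $k=m$. Since $G_{jj'}=\cos\{(j-j')/m\}\ge\cos1$, the equally weighted estimator has variance at least $(\cos1)/n$ at every point.

The functions $1,\cos,\sin$ are linearly independent on $[0,1]$. So for large $m$ there are visit weights that sum to one, annihilate both sinusoids and have squared norm $O(1/m)$. The oracle variance, averaged over the grid, is therefore $O\{\sigma^2d/(nmN)\}$. The gain from optimal weighting can thus be of order $mN/d$.

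### 5.2. Missing visits and other mean structures

The inequalities in (4) pass to principal submatrices. Suppose that the pilot records are complete, while the other subjects are seen at arbitrary fixed subsets of the first $k$ visits. Let their means follow any identifiable linear model, such as a two-group comparison or a time trend, with the same covariance. On the event in (4), generalized least squares for these subjects with $\hat\Sigma_k$ has conditional covariance at most $(1+\delta)/(1-\delta)$ times that obtained with $\Sigma_k$.

## 6. Conclusions

Within the class considered here, an unknown stationary dependence can be paid for in subjects or in visits. Apart from logarithms, and under the side conditions of Theorem 2, matching the oracle on the whole record takes $d\min(m,\sqrt{m\Lambda})$ subjects. With fewer subjects, but many more than $d$, the worst-case price is about $dm/n$ visits per subject.

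We have not determined the exact logarithmic factors. The results also leave open the case in which no group of subjects has complete records.

## Appendix

We write $|\cdot|$ for the Euclidean norm or the length of an arc, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The constant $C$ may change from line to line. We choose units so that $\sigma^2/N=1$.

### A.1. Assumptions

**(A1)** The model of Section 2.1 holds with all $m$ visits observed, and $G_{jj'}$ and $\Gamma_{jj'}$ depend only on $j-j'$.

**(A2)** $\Gamma(s)\succeq\sigma^2I$ for all $s$, and (1) holds.

**(A3)** The centered vector $(C_{ij}-\theta)_{j\le m}$ is a linear image of finitely or countably many independent scores $\xi_a$, with $E\xi_a=0$, $E\xi_a^2=1$ and $E\exp(\xi_a^2/K_0^2)\le2$ for a fixed $K_0\ge2$.

Gaussian data satisfy (A3). By (A1), (A2) and the orthonormality of $\mathbf B$, the matrix $T=\Sigma_m$ satisfies
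$$T\in\mathcal T,\qquad T\succeq I,\qquad\operatorname{tr}T\le m\Lambda. \tag{A.1}$$
In particular $d\le\Lambda$.

### A.2. Error bounds for the covariance estimators

Let $T$ be any matrix satisfying (A.1). Put $L_0=\ln(em\Lambda)$ and $\epsilon_0=(2m\Lambda)^{-3}$.

The matrix $T$ is the covariance of $m$ consecutive terms of a stationary sequence, for instance its autoregressive extension. Let $F$ be the matrix spectral measure of that sequence, so that $\operatorname{tr}F$ has mass at most $\Lambda$. For $v=(v_1,\dots,v_m)\in(\mathbb R^d)^m$, define
$$\hat v(\omega)=\sum_jv_je^{-\mathrm ij\omega},\qquad F_v(d\omega)=\hat v(\omega)^*F(d\omega)\hat v(\omega).$$
Then $F_v$ has mass $\|v\|_T^2=v^\top Tv$.

Let $\nu_k=\sum_uF_u$, where $u$ runs over a $T$-orthonormal basis of the vectors supported on $k$ consecutive visits. This measure depends on neither the basis nor the position of the visits.

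**Lemma A.1.** *For every arc $I$ and every $k\le m$, we have $\big|\nu_k(I)-dk|I|/(2\pi)\big|\le CdL_0^2$.*

*Proof.* The number $\nu_k(I)$ is the sum of the eigenvalues of the Hermitian form $v\mapsto F_v(I)$ relative to $\|v\|_T^2$ on $\mathbb C^{dk}$. These eigenvalues lie in $[0,1]$.

Apply Lemma A.4(b) to each of the $d$ coordinates. On a subspace of codimension at most $dk|I|/(2\pi)+CdL_0^2$, we get $F_v(I)\le\epsilon_0^2\Lambda\|v\|_T^2$. Since $dk\epsilon_0^2\Lambda\le d$, the minimax principle gives the upper bound. The lower bound follows by considering the complementary arc, because $\nu_k$ has mass $dk$. ∎

Let $\{E_c\}$ be a Frobenius-orthonormal basis of $T^{-1/2}\mathcal TT^{-1/2}$, and let $\Pi$ be the orthogonal projection onto this space. The error of a scoring step is governed by
$$\mathcal R(T)=\Big\|\sum_cE_c^2\Big\|.$$
For a matrix $A$, put $\mathcal M(A)=\|\Pi(T^{1/2}AT^{1/2})\|_F$. For a vector $v$, put $r(v)^2=\sum_u\mathcal M(vu^\top)^2$, where $u$ runs over any $T$-orthonormal basis. Then
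$$r(v)^2=v^\top T^{1/2}\Big(\sum_cE_c^2\Big)T^{1/2}v,\qquad\text{so}\qquad\mathcal R(T)=\max_{\|v\|_T=1}r(v)^2 .$$

We use two properties of the seminorm $\mathcal M$. First, $\mathcal M(A)\le\|T^{1/2}AT^{1/2}\|_F$, and in particular $\mathcal M(vu^\top)\le\|v\|_T\|u\|_T$. Second, $\mathcal M(A)$ depends only on the sums of $A$ along its block diagonals.

**Lemma A.2.** *Let $m\ge5$. If $v$ vanishes on the first or on the last $\lfloor m/5\rfloor$ visits, then $r(v)^2\le CdL_0^3\|v\|_T^2$.*

*Proof.* By reversing time, it is enough to treat the first case. Let $U_a$ consist of the vectors that vanish on the first $a$ visits, and let $a_*$ be the largest power of two not exceeding $m/5$. Decompose $\mathbb R^{dm}$, orthogonally with respect to $T$, into
$$U_0\ominus U_1,\qquad U_a\ominus U_{2a}\quad(a=1,2,4,\dots;\ a<a_*),\qquad U_{a_*}.$$
The first space has dimension $d$ and contributes at most $d\|v\|_T^2$ to $r(v)^2$.

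Let $S$ denote the shift towards earlier visits. If $u\in U_a$ with $a\le a_*$, then $S^tu$ and $S^tv$ remain inside the record for $0\le t<a$. The matrices $vu^\top$ and $a^{-1}\sum_{t<a}(S^tv)(S^tu)^\top$ have the same block diagonal sums. Hence
$$\mathcal M(vu^\top)^2\le\iint\Big|\frac1a\sum_{t=0}^{a-1}e^{\mathrm it(\omega+\omega')}\Big|^2F_v(d\omega)F_u(d\omega').$$

Now sum over a $T$-orthonormal basis of the space indexed by $a$. The measure $\sum_uF_u$ is $\nu_{m-a}-\nu_{m-2a}$ if $a<a_*$, and it is $\nu_{m-a}$ if $a=a_*>m/10$. In both cases Lemma A.1 bounds its mass on any arc of length $2\pi/a$ by $CdL_0^2$. By Lemma A.4(a), the space contributes at most $CdL_0^2\|v\|_T^2$. There are at most $CL_0$ such spaces. ∎

The next lemma is the source of the square root. Frequencies where the spectrum is large account for few dimensions. At the other frequencies, a vector can be cut in two at moderate cost.

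**Lemma A.3.** *Under (A.1), $\mathcal R(T)\le Cd\sqrt{m\Lambda}\,L_0^3$.*

*Proof.* Since $\mathcal R(T)\le dm$, we may assume that $m\ge5$. Let $\|v\|_T=1$, so that $|v|\le1$. Put $\kappa=\sqrt{m\Lambda}/L_0$, which is bounded away from zero.

*Step 1: filters.* For each power of two $j\le m$, divide the circle into $j$ equal arcs. Call an arc *heavy* if its $\operatorname{tr}F$ mass exceeds $\kappa/j$. Let $\Omega_j$ be the union of the heavy arcs and their reflections about zero. It consists of at most $2j\Lambda/\kappa$ arcs.

Take $h=\lceil CL_0\rceil$ and $q=\max\{1,\lfloor j/(2h)\rfloor\}$. Let $\mathcal K$ be the probability density on the circle proportional to $|q^{-1}\sum_{t<q}e^{\mathrm it\omega}|^{2h}$. This trigonometric polynomial has degree at most $j/2$. Before normalization its mean is at least $1/(j+1)$, and it is at most $4^{-h}$ for $2\pi/q\le|\omega|\le\pi$. So $\mathcal K$ gives this region mass at most $\epsilon_0$.

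Let $\Omega_j^+$ and $\Omega_j^{++}$ be the neighborhoods of $\Omega_j$ of radii $2\pi/q$ and $4\pi/q$. Put $g_j=1-\mathcal K*\mathbf 1_{\Omega_j^+}$. This is an even trigonometric polynomial of degree at most $j/2$, with
$$0\le g_j\le1,\qquad g_j\le\epsilon_0\ \text{ on }\Omega_j,\qquad1-g_j\le\epsilon_0\ \text{ off }\Omega_j^{++}.$$
Each arc making up $\Omega_j^{++}$ has length at most $CL_0/j$.

*Step 2: splitting $v$.* Partition the visits $t\le m/2$ into the dyadic blocks $j\le t<2j$. Partition the remaining visits in the same way, counting from the other end. Such partitions are familiar in time–frequency analysis; see [13].

Let $w$ be the restriction of $v$ to a block of scale $j$, and define $w'$ by $\widehat{w'}=g_j\hat w$. Then $w'$ is real and supported inside the record. It vanishes on the $\lfloor m/5\rfloor$ visits at the opposite end. Applying Lemma A.4(a) on the arcs that are not heavy gives
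$$\|w'\|_T^2\le\int g_j^2|\hat w|^2\,d\operatorname{tr}F\le(C\kappa+\epsilon_0^2m\Lambda)|w|^2\le C\kappa|w|^2 .$$

Let $v_-$ and $v_+$ be the sums of the $w'$ over the two halves of the record, and put $v_0=v-v_--v_+$. The Cauchy–Schwarz inequality gives $\|v_\pm\|_T^2\le C\kappa L_0$. By Lemma A.2,
$$r(v_\pm)^2\le Cd\kappa L_0^4. \tag{A.2}$$
Moreover, $|\hat v_0|\le\sqrt m$ everywhere, and $|\hat v_0|\le\epsilon_0\sqrt m$ off $\Omega=\bigcup_j\Omega_j^{++}$.

*Step 3: the heavy frequencies.* Apply Lemma A.4(b) to every arc in every $\Omega_j^{++}$ and to each coordinate. This gives a real subspace $\mathcal U$ on which $\sup_\Omega|\hat u|\le\epsilon_0|u|$, with
$$\operatorname{codim}\mathcal U\le Cd\sum_j\frac{j\Lambda}\kappa\Big(\frac{mL_0}j+L_0^2\Big)\le\frac{Cdm\Lambda L_0^2}\kappa. \tag{A.3}$$

Let $u\in\mathcal U$ with $\|u\|_T=1$. Then $|\hat v_0||\hat u|\le\epsilon_0m$ on the whole circle. The block diagonal sums of $v_0u^\top$ are the Fourier coefficients of $\hat v_0\hat u^*$, so each has Frobenius norm at most $\epsilon_0m$. Placing each sum in a single block yields
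$$\mathcal M(v_0u^\top)^2\le\|T\|^2\cdot2m\cdot(\epsilon_0m)^2\le(dm)^{-1}.$$

Finally, extend a $T$-orthonormal basis of $\mathcal U$ to the whole space. Each added basis vector contributes at most one to $r(v)^2$. Therefore, by (A.2) and (A.3),
$$r(v)^2\le\operatorname{codim}\mathcal U+3\{r(v_-)^2+r(v_+)^2+1\}\le Cd\Big(\frac{m\Lambda L_0^2}\kappa+\kappa L_0^4\Big).$$
The choice of $\kappa$ completes the proof. ∎

**Proof of Theorem 3.** Write $T=\Sigma_m$. The $W_i$ satisfy (A3) with a constant of the same order. By Lemma A.5, it is enough to prove the second-moment bounds below for Gaussian $W_i$. We may assume that the right side of (4) is positive.

*Window estimator.* Put $j=m-k+1$ and $n'=\lfloor n_0/2\rfloor$. Let $Z_i$ be the $dk\times j$ matrix whose columns are the windows of $W_i$, multiplied by $j^{-1/2}\Sigma_k^{-1/2}$. Then $EZ_iZ_i^\top=I$. For a unit vector $x$, Lemmas A.1 and A.4(a) give
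$$E|Z_ix|^2=\frac1j\int|\hat x|^2d\nu_k\le\rho_1:=Cd(m/j)L^2 .$$
By (A.7),
$$E\max_i\|Z_i\|^4\le C\rho_1^2L^2,\qquad E\|(Z_1,\dots,Z_{n'})\|^4\le C(n'+\rho_1)^2L^2 .$$
Symmetrization, (A.7) and the Cauchy–Schwarz inequality now give
$$E\Big\|\sum_i(Z_iZ_i^\top-I)\Big\|^2\le CL\,E\Big\|\sum_i(Z_iZ_i^\top)^2\Big\|\le CL^3\rho_1(n'+\rho_1).$$
Chebyshev's inequality proves (4).

*One scoring step.* Consider a fixed positive definite $A\in\mathcal T$ with $T\preceq2A$, and a batch of size $n'$. Define $E_c$ and $\Pi$ with $A$ in place of $T$, and write $\mathcal R=\mathcal R(A)$. The error of the step, multiplied on both sides by $A^{-1/2}$, is
$$\Delta=\frac1{n'}\sum_i\Pi\{A^{-1/2}(W_iW_i^\top-T)A^{-1/2}\}.$$

Subtract an independent copy $W_i'W_i'^\top$ in place of $T$, and pass to the independent Gaussian vectors $(W_i\pm W_i')/\sqrt2$. After multiplication by $A^{-1/2}$, their covariances are at most $2I$. Jensen's inequality then gives
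$$E\|\Delta\|^2\le\frac C{n'^2}\,E\Big\|\sum_i\sum_c(a_i^\top E_cb_i)E_c\Big\|^2,$$
where the $a_i$ and $b_i$ are independent standard normal vectors.

Given the $b_i$, the last sum is a Gaussian matrix with variance matrix $\sum_iM_iM_i^\top$, where $M_i=\sum_c(E_cb_i)^\top\otimes E_c$. The $M_i$ are themselves Gaussian, and
$$EM_iM_i^\top=\sum_cE_c^2,\qquad EM_i^\top M_i=\Big(\sum_cE_c\otimes E_c\Big)^2 .$$
The second matrix has norm at most $\mathcal R^2$, because $\pm2E_c\otimes E_c\preceq E_c^2\otimes I+I\otimes E_c^2$. Apply (A.7) first conditionally on the $b_i$, and then to $(M_1,\dots,M_{n'})$. We obtain
$$E\|\Delta\|^2\le CL^2\{\mathcal R/n'+(\mathcal R/n')^2\}. \tag{A.4}$$

*Iteration.* Suppose that
$$\tfrac12(T+\lambda_{h-1}I)\preceq A_{h-1}\preceq\tfrac32(T+\lambda_{h-1}I).$$
This holds for $h=1$, since $\|T\|\le\lambda_0$. The matrix $2A_{h-1}/(1+\lambda_{h-1})$ satisfies (A.1) with $3\Lambda$ in place of $\Lambda$. As $\mathcal R$ is scale invariant, Lemma A.3 applies to $A_{h-1}$.

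The batch $S_h$ is independent of $A_{h-1}$. By (A.4), $\|\Delta\|\le\delta/3$ except with conditional probability $Cd\sqrt{m\Lambda}L^6/(n_0\delta^2)$. In that case
$$\pm(T_h-T)\preceq\tfrac\delta2(T+\lambda_{h-1}I)\preceq\delta(T+\lambda_hI),$$
which continues the induction. At the last step $\lambda_{J-1}\le1$, so the middle expression is at most $\delta T$. A union bound over the $J\le CL$ steps proves (4). ∎

### A.3. Proofs of the results on confidence bands

**Proof of Theorem 1.** Under either sampling scheme, $\hat\Sigma_k$ is independent of $\bar{\mathbf C}$. Condition on a value of $\hat\Sigma_k$ in the event of (4). Then $(1-\delta)V\preceq\hat V\preceq(1+\delta)V$.

Anderson's inequality [2] states that increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set. It gives
$$Q(\hat V)\le\Big(\frac{1+\delta}{1-\delta}\Big)^{1/2}Q(V).$$
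Together with $v_{\hat V}\le(1+\delta)^{1/2}v_V$, this proves (b).

The vector $\zeta=\sqrt{n_1}(\hat\theta-\theta)$ is centered, with covariance between $\hat V/(1+\delta)$ and $\hat V/(1-\delta)$. For Gaussian data, (a) follows from Anderson's inequality.

In the general case we may assume $\pi_n<1$, and hence $d\le n$. The unit vectors $\hat V^{1/2}\mathbf B(s)/v_{\hat V}(s)$ lie in at most $d$ subspaces of dimension at most $p$, one for each knot interval. They therefore contain a $1/n$-net of size at most $d(3n)^p$.

Since $E|\hat V^{-1/2}\zeta|^2\le2d$, restricting $\sup_s|\mathbf B(s)^\top\zeta|/v_{\hat V}(s)$ to the net changes it by at most $n^{-1/4}$, except with probability $2n^{-1/2}$. On the net, the summands are uniformly sub-Gaussian and have variances in $[2/3,2]$. The two results of [10] stated in Section A.4 reduce (a) to the Gaussian case, with error at most $r_n$. ∎

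**Proof of Theorem 2.** Rotate the basis so that $\mathbf B(s_0)$ is a positive multiple of the first unit vector $e_1$. The task is then to estimate $\theta_1$ to within $K(V_{11}/n)^{1/2}$. We use spline trajectories and independent $\mathcal N(0,\sigma^2)$ errors. The residuals from the spline fits are then independent noise, so it suffices to specify the law of one subject's coefficients $C_1,\dots,C_m$.

In this proof $\delta$ is a small constant, to be chosen in terms of $\gamma$, and $C$ is absolute. Put
$$\beta=K/\delta^2,\qquad q=\lceil\beta^2/\delta^2\rceil,\qquad b=\lceil qm/\rho\rceil,\qquad g=qb,\qquad R=\lfloor m/(8g)\rfloor,$$
$$M=3b,\qquad P=m-2b-1,\qquad\tau=\beta/\sqrt b,\qquad\lambda=2(b\Lambda)^{-1/2},\qquad\eta=\lambda\tau\sqrt P .$$
For small enough $c$ we have $g\le m/20$. Since $m/\rho=\max\{m-k+1,\sqrt{m/\Lambda}\}$, we also have $b\ge\beta^2$, $P+b\le k$ and $\beta\eta\le2\delta^2$.

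*Step 1: a family of stationary laws.* Let $h=(h_1,\dots,h_R)$ be uniform on $\{\pm(Rd)^{-1/2}\}^{Rd}$, with $h_r\in\mathbb R^d$. On the $r$th block of $2g$ positive integers, let $\tilde a_j$ equal $\tau h_r/\sqrt{2g}$ in the first half and its negative in the second half. Let $\tilde a_j=0$ elsewhere, and set $a_j=b^{-1}\sum_{i=0}^{b-1}\tilde a_{j-i}$.

The sequence $a=a(h)$ is supported in $[1,P/2)$, and $\sum_j\tilde a_j=0$. For $0\le t\le g$,
$$|a|\le|\tilde a|=\tau,\qquad\sum_j|a_j-a_{j+t}|^2\le\frac{4t\tau^2}g,\qquad|a(h)-a(h')|^2\ge\frac{\tau^2}2|h-h'|^2. \tag{A.5}$$
The last bound holds because $a$ and $\tilde a$ agree on at least half of each half-block.

Let $\xi_1,\dots,\xi_P$ be independent $\mathcal N(0,I_d)$ vectors, extended by $\xi_{t+P}=-\xi_t$. On the space of such sequences define
$$(H\xi)_t=\sum_j\big(e_1a_j^\top\xi_{t+j}-a_je_1^\top\xi_{t-j}\big),\qquad x_t=(e^{-\lambda tH/P}\xi)_t .$$
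The operator $H$ is skew-symmetric and commutes with the shift, which is orthogonal. Thus $x_t=(U^t\xi)_0$ for an orthogonal operator $U$, and $x$ is stationary. With independent standard normal vectors $z_t$, set
$$C_t=\theta+D\bar x_t+z_t,\qquad\bar x_t=\frac1b\sum_{i=0}^{b-1}x_{t+i},\qquad D=\operatorname{diag}(\lambda^{-1},\sqrt b,\dots,\sqrt b).$$

Each block row of $H$ has Frobenius norm at most $\sqrt2\tau$, so $\lambda\|H\|_F\le\sqrt2\eta$. Expanding the exponential shows that the map $\xi\mapsto(x_t-\xi_t)_{1\le t\le P}$ has Frobenius norm at most $C\eta$. Hence, for small $\delta$,
$$\operatorname{tr}\operatorname{cov}(C_1)\le d+(1+C\eta)^2(\Lambda/4+d)\le\Lambda,$$
and (A1)–(A3) hold.

Put $u_t=(x_t-x_{t+P})/2$ for $1\le t\le M$, and $u_t=x_t$ for $M<t\le P$. Put $y_t=(x_t+x_{t+P})/\lambda$ for $1\le t\le M$. Let $A\xi$ consist of $M$ copies of $(H\xi)_0$. Then $u=(I+Q_1)\xi$ and $y=(A+Q_2)\xi$, where
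$$\|A\|_F\le C\beta,\qquad\|Q_1\|_F\le C\eta,\qquad\|Q_2\|_F\le C\delta. \tag{A.6}$$
The first two bounds follow as above. For the third, the leading term of $y_t$ is $(H\xi)_t$. By (A.5), these $M$ block rows differ from $A$ by at most $C(M^2\tau^2/g)^{1/2}\le C\delta$ in Frobenius norm. The higher terms contribute at most $C\sqrt M\tau\lambda\|H\|\le C\beta\eta$.

*Step 2: the oracle variance.* Consider the statistics
$$\Psi_1=\frac1b\sum_{t=1}^be_1^\top(C_t+C_{t+P}),\qquad\Psi_2=\sum_j\tilde a_j^\top D^{-1}\big(C_j+e_1e_1^\top C_{P-j-b+1}\big).$$
They use only the first $k$ visits. For every $\theta$, their means are $2\theta_1$ and $0$.

The signal in $\Psi_1$ is an average of the $e_1^\top y_t$, with weights of squared norm at most $1/b$. By (A.6), $\Psi_1-e_1^\top(H\xi)_0$ has variance at most $C/b$.

The signal in $\Psi_2$ is $\sum_ja_j^\top(x_j+e_1e_1^\top x_{P-j})$, which becomes $e_1^\top(H\xi)_0$ when $x$ is replaced by $\xi$. So $\Psi_2-e_1^\top(H\xi)_0$ has variance at most $C\tau^2(\eta^2+1/b)\le C/b$.

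Thus $(\Psi_1-\Psi_2)/2$ is unbiased for $\theta_1$ with variance at most $C/b$. It follows that $V_{11}\le C/b$ for every $h$.

*Step 3: a more informative experiment.* Take $\theta=n^{-1/2}\vartheta e_1$, where $\vartheta$ is uniform on $[-\tau/\delta,\tau/\delta]$ and independent of $h$. Suppose that each subject reveals
$$u_t^*=u_t+\lambda\theta\,\mathbf 1(t>M)\quad(t\le P),\qquad y_t^*=y_t+2\theta+\sqrt2z_t^*\quad(t\le M),$$
where the $z_t^*$ are independent standard normal vectors.

The original record can be simulated from these variables. Using fresh standard normal vectors $z_t'$, form $\lambda y_t^*/2\pm(u_t^*+\lambda z_t'/\sqrt2)$ for $t\le M$, and $u_t^*+\lambda z_t'$ for $M<t\le P$. This produces $x_t+\lambda\theta$ plus white noise of variance $\lambda^2$, for all $t\le P+M=m+b-1$.

Now take moving averages of length $b$ and multiply by $D$. The result is $\theta+D\bar x_t$ plus Gaussian noise with a known covariance, which is at most $I$ because $\|\lambda D\|\le1$. Adding independent noise makes this covariance exactly $I$. It therefore suffices to prove the bound in the new experiment.

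*Step 4: the information in the data.* An orthogonal transformation across subjects gives $n-1$ centered records and one record with $\theta$ replaced by $\vartheta e_1$. Given $(h,\vartheta)$, these records are independent.

For $\|Q\|\le1/2$, the Kullback–Leibler divergence of the law of $((I+Q)\xi,\,G\xi+\sqrt2z^*)$ from that of $(\xi,\,G_0\xi+\sqrt2z^*)$ equals
$$\tfrac12\|Q\|_F^2+\operatorname{tr}Q-\ln\det(I+Q)+\tfrac14\|G-G_0(I+Q)\|_F^2 .$$
The first three terms sum to at most $C\|Q\|_F^2$.

Taking $G_0=0$ and using (A.6), we find that each centered record has divergence at most $C\beta^2$ from a law that does not depend on $h$.

For the last record take $G_0=A$, which gives divergence at most $C\delta^2$. The mean of its $u^*$ has norm at most $\eta/\delta$, and ignoring this mean adds at most $C(\beta\eta/\delta)^2\le C\delta^2$. By Pinsker's inequality, at a cost $C\delta$ in total variation we may replace the last record by
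$$\xi\qquad\text{and}\qquad y_t^*=2\vartheta e_1+(H\xi)_0+\sqrt2z_t^*,\quad t\le M .$$

Let $\mathcal D$ consist of the centered records, the $\xi_t$ with $P/2\le t\le P$, and coordinates $2,\dots,d$ of the $y_t^*$. Then $\xi_+=(\xi_t)_{1\le t<P/2}$ is independent of $(h,\mathcal D)$. The divergence bound with $G_0=0$ shows that the mutual information between $h$ and $\mathcal D$ is at most $Cn\beta^2$.

Let $h'$ be a conditionally independent copy of $h$ given $\mathcal D$. By Hoeffding's inequality, an open ball of radius one about any vertex has prior mass at most $e^{-Rd/8}$. Fano's inequality therefore gives
$$\Pr(|h-h'|<1)\le Cn\beta^2/(Rd).$$

*Step 5: conclusion.* Apart from $\mathcal D$, $\xi_+$ and independent noise, the only observation left is
$$\bar y=\frac1M\sum_te_1^\top y_t^*=2\vartheta+\Xi(h),\qquad\Xi(h)=a(h)^\top\xi_++f(h,\mathcal D)+\sqrt{2/M}\,z .$$
Here $f$ is a known function, $z$ is standard normal, and $E\,\Xi(h)^2\le3\tau^2$.

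Since $2\vartheta$ is uniform on an interval of length $4\tau/\delta$, at a further cost $C\delta$ we may take $\bar y$ to be independent of $(h,\mathcal D,\xi_+,z)$, and set $\vartheta=\{\bar y-\Xi(h)\}/2$.

By Step 2, estimating $\theta_1$ to within $K(V_{11}/n)^{1/2}$ entails predicting $\Xi(h)$ to within $CK/\sqrt b=C\delta^2\tau$. By Jensen's inequality, the squared probability of this event is at most the probability that the same prediction succeeds for both $h$ and $h'$. That probability is at most
$$\Pr\{|\Xi(h)-\Xi(h')|\le C\delta^2\tau\}\le Cn\beta^2/(Rd)+C\delta^2 .$$
For the last inequality, condition on $(h,h',\mathcal D)$. When $|h-h'|\ge1$, the difference $\Xi(h)-\Xi(h')$ is Gaussian with variance at least $\tau^2/2$, by (A.5).

Finally, $R\ge\rho/(Cq^2)$, so that
$$n\beta^2/(Rd)\le C\delta^{-16}nK^6/(d\rho)\le Cc\,\delta^{-16}.$$
Choosing first $\delta$ and then $c$ makes the prior average of the success probability at most $\gamma$. Some value of $(h,\vartheta)$ therefore has the stated property. ∎

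**Proof of Corollary 1.** For (a), apply Theorem 1 with $\delta=(d\rho L^7/n)^{1/4}$ and $n_0=\lceil\delta n\rceil$.

For (b), note that on each knot interval the standardized Gaussian process is bounded by a chi variable with at most $p$ degrees of freedom. Hence $Q(V)\le C_{\alpha,p}\ln^{1/2}(2d)$. Apply Theorem 2 to the midpoint of the band at $s_0$, with $K=K_nC_{\alpha,p}\ln^{1/2}(2d)$, letting $K_n\to\infty$ and $\gamma\to0$ slowly enough. Under the resulting laws, the probability that the band both covers $\mu$ and is less than $K_n$ times as wide as the oracle band at $s_0$ tends to zero. ∎

### A.4. Technical lemmas

We use the following published results.

- Let $Z$ be a centered Gaussian matrix, or a Rademacher series with fixed matrix coefficients, of size $D_1\times D_2$. Put $w=\max(\|EZZ^\top\|,\|EZ^\top Z\|)$. By [22, Theorem 4.1.1],
$$\Pr(\|Z\|\ge t)\le(D_1+D_2)\exp\{-t^2/(2w)\}. \tag{A.7}$$

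- Consider $n$ iid centered vectors in $\mathbb R^D$ whose coordinates are uniformly sub-Gaussian, with variances bounded away from zero. The Gaussian approximation to their normalized sum has error at most $C\{\ln^7(Dn)/n\}^{1/6}$ on rectangles [10, Proposition 2.1]. Moving every face of a rectangle by $t$ changes its Gaussian probability by at most $Ct\ln^{1/2}(2D)$ [10, Lemma A.1].

- For a proper arc $I$ and $t\in(0,1/2)$, the form $x\mapsto(2\pi)^{-1}\int_I|\hat x|^2$ on $\mathbb C^k$ has at most $C\ln(4k)\ln(1/t)$ eigenvalues in $(t,1-t)$ [16, Theorem 1].

**Lemma A.4.** *(a) If $x$ is supported on $j$ consecutive indices and $I_1,\dots,I_j$ partition the circle into equal arcs, then $\sum_a\sup_{I_a}|\hat x|^2\le Cj|x|^2$.*

*(b) For every arc $I$ and every $k\le m$, there is a subspace of $\mathbb C^k$ of codimension at most $k|I|/(2\pi)+CL_0^2$ on which $\sup_I|\hat x|\le\epsilon_0|x|$.*

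*Proof.* For (a), translate the support to $\{0,\dots,j-1\}$. Apply the inequality $\sup_If\le|I|^{-1}\int_If+\int_I|f'|$ to $f=|\hat x|^2$, sum over the arcs, and use Parseval's identity and the Cauchy–Schwarz inequality.

For (b), let $I^+$ be the $1/k$-neighborhood of $I$. If it has full length, take the zero subspace. Otherwise put $t=\epsilon_0^3/(8\pi m^{3/2})$. The form $(2\pi)^{-1}\int_{I^+}|\hat x|^2$ has trace $k|I^+|/(2\pi)$. By the result of [16], at most $k|I|/(2\pi)+CL_0^2$ of its eigenvalues exceed $t$.

Let $x$ be a unit vector in the span of the other eigenvectors, and let $a=|\hat x(\omega)|\le\sqrt k$ for some $\omega\in I$. Since $|\hat x'|\le k^{3/2}$, we have $|\hat x|\ge a/2$ on a subarc of $I^+$ of length $ak^{-3/2}$. Hence $a^3/(8\pi k^{3/2})\le t$, and so $a\le\epsilon_0$. ∎

**Lemma A.5.** *Let the $W_i$ be iid centered vectors of the form in (A3), with covariance $T$. Let $\Phi$ be a linear map into a normed space. Then $E\|\sum_i\Phi(W_iW_i^\top-T)\|^2$ is at most a constant, depending only on $K_0$, times its value for Gaussian $W_i$.*

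*Proof.* By passing to the limit, we may assume that there are finitely many scores. Split the sum into its off-diagonal part, which is affine in each score, and its diagonal part, which is linear in the $\xi_a^2-1$.

Let $z,z'$ be independent standard normal variables. Comparing the functions $t\mapsto E(\pm\,\cdot-t)_+$ for $t\ge0$ shows that $\xi_a$ is dominated in convex order by $Cz$, and $\xi_a^2-1$ by $C(z^2-z'^2)$. Replacing the variables one at a time, and using the triangle inequality, bounds each part in $L_2$ by a constant times its Gaussian counterpart.

In the Gaussian case, the diagonal part is the conditional expectation of the whole sum given the absolute values of the scores. Both Gaussian parts therefore have $L_2$ norm at most twice that of the whole sum. ∎
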